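# Sign-flipping keeps most data alive in rectifier networks of unlimited depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A random ReLU network of fixed width eventually kills every data point. Rister and Rubin proposed negating any layer that would kill more than half of the living data, and showed that a fraction $2^{-k}$ then survives $k$ layers. We ask how much data this scheme really loses as the depth goes to infinity. With zero biases and width $n$, the expected fraction that ever dies is at most $(2\log n+5)/n$, for all data and all independent weights with symmetric densities. For Gaussian weights it has exact order $n2^{-n}$, and for two non-collinear points it is asymptotic to $\log(256/27)\,n2^{-n}$. Lowering the flipping threshold reduces the loss to $(1+o(1))2^{-n}$. This is optimal in the worst case, since the first layer alone can lose that much. Finally, we show that with random biases the original scheme can lose all but two points of a dataset, at any width.

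**Keywords:** ReLU networks, neuron death, initialization, sign-flipping, correlation inequalities

## 1 Introduction

A data point contributes to training only if a gradient can pass along its path through the network. In a ReLU network this fails as soon as some layer has no active neuron at that point, and the point is then called dead. With independent symmetric weights and width $n$, the expected fraction of data alive after $k$ layers is $(1-2^{-n})^k$ [1]. Under ordinary initialization, the width must therefore grow with the depth.

This paper concerns the remedy proposed by Rister and Rubin [1]. The layers are drawn in order, and a layer is negated if it would kill more than half of the data still alive. They proved that a fraction $2^{-k}$ survives. Their simulations showed much better behavior, but the guarantee is below the mean of the unmodified network for every $n\ge2$. The scheme never intervenes to save a minority, so small losses could accumulate until almost nothing remains. Does sign-flipping merely postpone the death of the data, or does it prevent it?

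Several other initializations address neuron death. Lu et al. [2] bounded the probability that an entire network is born dead and proposed an asymmetric initialization, whose guarantee still decays geometrically with depth. Chen et al. [3] used repeated re-initialization. Pairing each neuron with its negative avoids death altogether, at the price of a rigid structure in every layer [4, 5]. To our knowledge, the bound $2^{-k}$ for sign-flipping has not been improved.

The work closest to our methods studies the angle between two inputs in an unmodified Gaussian network. Cho and Saul [6] computed its update at infinite width. Jakub and Nica [7] found the drift and variance at finite width, and Li and Nica [8] derived a diffusion limit when depth is proportional to width. The coefficients in our Lemma 4.1 agree with those of [7]. We prove that lemma from scratch because we need errors summable over infinitely many layers, in the presence of data-dependent flips. We also need to allow exactly collinear outputs, which occur with positive probability [9]. For a single input, a ReLU network behaves like a linear network with randomly deleted neurons [10]. Our Lemma 3.2 is a one-sided version of that principle for two inputs.

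We show that sign-flipping does prevent the death of most of the data. Losses occur only while the living points disagree about which neurons are active, and this disagreement disappears faster than the data dies. Our contributions are:

1. a depth-independent bound on the lost data, valid for all symmetric weight distributions (Theorem 3.4),
2. upper and lower bounds of order $n2^{-n}$ for Gaussian weights (Theorem 4.4),
3. a modified scheme whose worst-case loss is asymptotically optimal (Theorem 5.1), and
4. a proof that the original scheme has no such guarantee with random biases (Theorem 6.1).

## 2 Preliminary definitions

Let $A_1\in\mathbb R^{n\times d}$ and $A_2,A_3,\ldots\in\mathbb R^{n\times n}$ be random matrices. All entries are independent and have symmetric densities, which may vary from entry to entry. Biases are zero until Section 6.2. Given signs $s_k\in\{\pm1\}$, the **network** is
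$$F_0(x)=x,\qquad F_k(x)=\big(s_kA_kF_{k-1}(x)\big)_+,$$
where the positive part is taken element-wise. A point $x$ is **alive** at depth $k$ if $F_j(x)\ne0$ for $1\le j\le k$.

The **data** is a probability measure $\mu$ on $\mathbb R^d\setminus\{0\}$, such as the uniform measure on a training set. Let $\mu_k$ be the image under $F_k$ of the living part of $\mu$, and let $m_k$ be its mass. The **loss** is
$$\mathcal L=1-\mathbb E\,m_\infty,\qquad m_\infty=\lim_{k\to\infty}m_k .$$
We write $\mathbb E_k$ for expectation given the first $k$ layers, and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive absolute constants, which may change between lines.

For $t\in\{\pm1\}^n$, the **cell** $t$ of layer $k+1$ is $\{x:\operatorname{sgn}(A_{k+1}x)=t\}$. Let $p_t$ be its mass under $\mu_k/m_k$. By Fubini's theorem, $\sum_tp_t=1$ almost surely. The matrix $A_{k+1}$ kills the cell $-\mathbf 1$, and its negative kills the cell $\mathbf 1$. For $0<\tau\le1/2$, **sign-flipping with threshold $\tau$** sets $s_{k+1}=-1$ exactly when
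$$p_{-\mathbf 1}>\max\{\tau,p_{\mathbf 1}\}.$$
Every such rule has $m_{k+1}\ge m_k/2$. The case $\tau=1/2$ is the scheme of [1], which we call the **majority rule**.

Changing the signs of rows does not change the law of $A_{k+1}$. We may therefore compute expectations by averaging over the $2^n$ candidates $\operatorname{diag}(-t)A_{k+1}$. After the rule is applied, candidate $t$ kills the cell $t^*$, where $t^*=-t$ if $p_t>\max\{\tau,p_{-t}\}$ and $t^*=t$ otherwise. Hence
$$\mathbb E_k[m_k-m_{k+1}]=2^{-n}m_k\,\mathbb E_k\Lambda_k,\qquad \Lambda_k=\sum_tp_{t^*}. \tag{1}$$
At most $1/\tau$ cells have mass above $\tau$, so the conditional probability of a flip is at most $2^{-n}/\tau$.

The **disagreement** $\delta_k=1-\sum_tp_t^2$ is the probability that two independent living points lie in different cells. It controls the loss.

**Lemma 2.1.** *For every threshold, $\Lambda_k\le\min\{1,2\delta_k\}$. For the majority rule, $\Lambda_k\ge\delta_k/2$.*

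*Proof.* We have $p_{t^*}\le p_t$, so $\Lambda_k\le1$. Since $\Lambda_k$ is non-decreasing in $\tau$, it remains to treat $\tau=1/2$. Put $p=\max_tp_t$. From $p^2\le\sum_t p_t^2\le p$ we get
$$1-p\le\delta_k\le2(1-p). \tag{2}$$
If $p\le1/2$, then $\Lambda_k=1$ and $1/2\le\delta_k\le1$. If $p=p_t>1/2$, then $\Lambda_k=1-p+p_{-t}$, which lies between $1-p$ and $2(1-p)$. ∎

In particular, the Cauchy–Schwarz inequality gives
$$\mathbb E[m_k\Lambda_k]\le\min\Big\{1,\sqrt{2\,\mathbb E[m_k^2\delta_k]}\Big\}. \tag{3}$$

## 3 Upper bound for symmetric weights

For general weights, the Euclidean angle does not determine how often a neuron separates two points, so we work with separation probabilities directly. Call a random vector $w$ a **test vector** if its law is invariant under changing the sign of any coordinate, and $P(w\cdot x=0)=0$ for each $x\ne0$. Every row of every $A_k$ is a test vector. Define
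$$u_w(x,y)=P\big((w\cdot x)(w\cdot y)<0\big).$$
This vanishes if $x$ or $y$ is zero. It is unchanged when the same coordinates of $x$ and $y$ are negated.

Given the magnitudes $|w_i|$, the signs of $w$ are independent and uniform. We use Harris' inequality [11]: two increasing functions of independent signs have non-negative covariance. Consequently the same holds for two decreasing functions, while an increasing and a decreasing function have non-positive covariance.

**Lemma 3.1.** *Let $x\ge0$ coordinate-wise. For every $y$,*
$$u_w(x,y_+)\le\tfrac12\qquad\text{and}\qquad u_w(x,y_+)\le u_w(x,y)+\tfrac14 .$$

*Proof.* We may assume $x\ne0$ and $y_+\ne0$. Given the magnitudes, the events $\{w\cdot x>0\}$ and $\{w\cdot y_+>0\}$ are increasing and each has probability $1/2$. Both occur with probability at least $1/4$, and by symmetry the same is true of their complements. This proves the first claim.

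Write $y=y_+-y_-$, and condition also on the signs of $w$ on the support of $y_+$. This determines $w\cdot y_+$. The events $\{w\cdot x<0\}$ and $\{w\cdot y_-\le0\}$ are decreasing in the remaining signs, and the second has probability at least $1/2$. If $w\cdot y_+>0$ and $w\cdot y_-\le0$, then $w\cdot y>0$. Thus
$$P(w\cdot x<0<w\cdot y)\ge\tfrac12P(w\cdot x<0<w\cdot y_+).$$
By symmetry, $u_w(x,y)\ge\frac12u_w(x,y_+)$. By the first claim, this is at least $u_w(x,y_+)-\frac14$. ∎

Next we compare a rectifier layer with a linear layer from which some neurons are deleted. Let $z_I$ denote $z$ with the coordinates outside $I$ set to zero, and let $\varepsilon z$ denote the element-wise product.

**Lemma 3.2.** *Let $z,z'\in\mathbb R^n$ have no zero coordinates, and suppose their signs differ in exactly $r$ places. Then*
$$\sum_{\varepsilon\in\{\pm1\}^n}u_w\big((\varepsilon z)_+,(\varepsilon z')_+\big)\le\sum_{|I|\ge2}u_w(z_I,z'_I)+\frac{(r-1)_+}{2}.$$

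*Proof.* Negating a coordinate of both vectors changes neither side, so assume $z>0$. Let $S=\{i:z'_i<0\}$, so that $|S|=r$. Write $\{i:\varepsilon_i=1\}=J\cup B$ with $J\subseteq S^c$ and $B\subseteq S$. After negating the coordinates in $S\setminus B$, the term on the left becomes
$$u_w\big(z_{J\cup B},\,z'_{J\cup(S\setminus B)}\big).$$
We compare the two sides separately for each $J$, writing $I=J\cup B$ on the right.

Suppose $J\ne\emptyset$, and fix $w$. Almost surely none of the inner products below vanishes. For uniform $\eta\in\{\pm1\}^S$, put $B(\eta)=\{i\in S:\eta_i=\operatorname{sgn}w_i\}$ and
$$\Phi(\eta)=\operatorname{sgn}\big(w\cdot z_{J\cup B(\eta)}\big),\qquad\Psi(\eta)=\operatorname{sgn}\big(w\cdot z'_{J\cup B(\eta)}\big).$$
Then $\Phi$ is increasing, $\Psi$ is decreasing, and $B(-\eta)=S\setminus B(\eta)$. Two applications of Harris' inequality give
$$\mathbb E_\eta[\Phi(\eta)\Psi(-\eta)]\ge\mathbb E_\eta\Phi\;\mathbb E_\eta\Psi\ge\mathbb E_\eta[\Phi(\eta)\Psi(\eta)].$$
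Averaging over $w$, we obtain
$$\sum_{B\subseteq S}u_w\big(z_{J\cup B},z'_{J\cup(S\setminus B)}\big)\le\sum_{B\subseteq S}u_w\big(z_{J\cup B},z'_{J\cup B}\big).$$
A term on the right with $|J\cup B|=1$ is zero, since its one coordinate lies outside $S$.

Suppose $J=\emptyset$. If $r=0$, there is no contribution. If $r\ge1$, the terms on the left vanish for $B=\emptyset$ and $B=S$, so by Lemma 3.1 they sum to at most $(2^r-2)/2$. On the right, each $B$ with $|B|\ge2$ contributes
$$u_w(z_B,z'_B)=1-u_w(z_B,-z'_B)\ge\tfrac12 .$$
There are $2^r-1-r$ such sets, so the left side exceeds the right by at most $(r-1)/2$. ∎

The last term in this lemma is $r/2$, less a saving of $1/2$ whenever the two points lie in different cells. That saving pays for the flips.

**Lemma 3.3.** *Let $a_k=\sup_w\mathbb E\iint u_w\,d\mu_k\,d\mu_k$, where the supremum is over all laws of test vectors. Under the majority rule,*
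$$a_k\le\tfrac12\big(1-n2^{-n-1}\big)^k.$$

*Proof.* A fixed hyperplane separates two independent samples from $\mu$ with probability at most $1/2$, so $a_0\le1/2$.

Fix the law of a test vector $w$ in $\mathbb R^n$. Write $A=A_{k+1}$ and $\nu=\mu_k/m_k$, and set
$$U_\varepsilon=\iint u_w\big((\varepsilon Ax)_+,(\varepsilon Ay)_+\big)\,d\nu\,d\nu,\qquad V_I=\iint u_w\big((Ax)_I,(Ay)_I\big)\,d\nu\,d\nu .$$
Under $\nu\otimes\nu$, the number $r$ of sign differences between $Ax$ and $Ay$ has mean $\sum_{|I|=1}V_I$. It is positive with probability $\delta_k$. Lemma 3.2 therefore gives
$$\sum_\varepsilon U_\varepsilon\le\sum_{|I|\ge2}V_I+\frac12\sum_{|I|=1}V_I-\frac{\delta_k}2. \tag{4}$$

The majority rule alters the sum on the left only if some cell $t$ has mass $p>1/2$. It then replaces $U_{-t}\ge0$ by a second copy of $U_t$. We compare the integrand of $U_t$ with that of $V_{[n]}$, where $[n]=\{1,\ldots,n\}$. For $x$ in cell $t$, the vector $tAx$ is positive. So the integrands are equal when both points lie in that cell. By Lemma 3.1, the excess is at most $1/4$ when exactly one does, and at most $1/2$ when neither does. Using (2),
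$$U_t-V_{[n]}\le\frac{2p(1-p)}4+\frac{(1-p)^2}2=\frac{1-p}2\le\frac{\delta_k}2 .$$
Combining this with (4), whether or not a majority cell exists, we get
$$\mathbb E_k\iint u_w\,d\mu_{k+1}\,d\mu_{k+1}\le2^{-n}m_k^2\,\mathbb E_k\Big[\sum_{|I|\ge2}V_I+\frac12\sum_{|I|=1}V_I+V_{[n]}\Big].$$

Take $w$ independent of $A$. For $I\ne\emptyset$, the vector $A^\top w_I$ is again a test vector. Indeed, negating a column of $A$ negates one of its coordinates, and $(Ax)_I\ne0$ almost surely for $x\ne0$. Since $w\cdot(Ax)_I=(A^\top w_I)\cdot x$, we have $\mathbb E[m_k^2V_I]\le a_k$. The coefficients in the bracket sum to
$$(2^n-1-n)+n/2+1=2^n-n/2 .$$
Hence $a_{k+1}\le(1-n2^{-n-1})a_k$. ∎

Data dies at rate at most $2^{-n}$ per layer, while this bound on disagreement decays $n/2$ times faster. The gap between the two rates gives our first result.

**Theorem 3.4.** *For every width $n$, all data and all symmetric weight densities, the majority rule satisfies*
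$$\mathcal L\le\min\Big\{\frac{2\log n+5}{n},\ 1-2^{-n^2-1}\Big\}.$$
*In particular, $\mathbb E\,m_\infty$ is bounded below by a positive absolute constant.*

*Proof.* Two points lie in different cells only if some row separates them, so $\mathbb E[m_k^2\delta_k]\le na_k$. Put $\gamma=n2^{-n-1}$. By (1), (3) and Lemma 3.3,
$$\mathcal L\le2^{-n}\sum_{k\ge0}\min\big\{1,\sqrt n\,e^{-\gamma k/2}\big\}\le2^{-n}\Big(1+\frac{\log n+2}{\gamma}\Big)\le\frac{2\log n+5}n .$$

The second bound is elementary and is needed only for $n\le9$. With probability $2^{-n^2}$, the first row of $A_2$ is positive and all its other rows are negative. Layer two then kills nothing and maps the living data onto one ray. At every later layer a single cell holds all the living data, so none of it dies. On this event, $m_\infty=m_1\ge1/2$. ∎

## 4 Tight bounds for Gaussian weights

In Sections 4, 5 and 6.1, the entries of each matrix are IID centered Gaussians, as in He initialization [12], and $n$ exceeds a sufficiently large absolute constant. We allow any threshold $1.9^{-n}\le\tau\le1/2$, so a flip has conditional probability at most $0.95^n$. All implied constants are absolute.

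Fix two inputs. Let $\theta_k$ be the angle between their images under $F_k$, with $\theta_k=0$ if either is dead. The value $0$ is absorbing. A Gaussian row separates two vectors at angle $\theta$ with probability $\theta/\pi$. Integrating over the two inputs gives
$$m_k^2\,\mathbb E_k\delta_k=\iint g_n(\theta_k)\,d\mu\,d\mu,\qquad g_n(\theta)=1-(1-\theta/\pi)^n. \tag{5}$$
We thus need to evaluate $\sum_k\mathbb E\,g_n(\theta_k)$.

### 4.1 The angle after one layer

For standard Gaussians $Z,Z'$ with correlation $\cos\theta$, the formula of Cho and Saul [6] reads
$$2\,\mathbb E[Z_+Z'_+]=\cos\phi(\theta):=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\phi(\theta)\in[0,\pi/2].$$
Put $q(\theta)=\phi(\theta)/\theta$ and $q(0)=1$. Since $\sin\theta-\theta\cos\theta$ is positive on $(0,\pi]$ and equals $\theta^3/3+O(\theta^5)$,
$$q(\theta)=1-\frac{\theta}{3\pi}+O(\theta^2),\qquad c\le q(\theta)\le1-c\theta. \tag{6}$$
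Fix a compact interval $K\subset(0,\infty)$ whose interior contains $q([0,\pi])$. For $f$ continuous on $[0,\infty)$ and smooth on $(0,\infty)$, set
$$\|f\|=\sup_{v\ge0}\frac{|f(v)|}{1+\sqrt v}+\max_{1\le j\le3}\,\sup_K|f^{(j)}|.$$

**Lemma 4.1.** *If $\theta_k=\theta>0$, then*
$$\mathbb E_kf(\theta_{k+1}/\theta)=f(q(\theta))+\frac{f''(1)}n+O\Big(\|f\|\Big(\frac\theta n+n^{-3/2}\Big)\Big).$$

*Proof.* Let $R^+$ and $R^-$ be the values of $\theta_{k+1}/\theta$ produced by $A=A_{k+1}$ and by $-A$. They have the same law. Apply Lemma 3.2 with a standard Gaussian $w$, and bound its last term by $r=\sum_{|I|=1}u_w(z_I,z'_I)$. Each $A^\top w_I$ is rotation invariant, so each term with $I\ne\emptyset$ has mean $\theta/\pi$. Therefore
$$\mathbb E_kR^\pm\le1. \tag{7}$$

Up to positive factors, the two images produced by $A$ are $X$ and $X+\theta Y$, where
$$X_i=(G_i)_+,\qquad Y_i=\frac{(G_i\cos\theta+G'_i\sin\theta)_+-(G_i)_+}{\theta},$$
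and the $G_i,G'_i$ are independent standard Gaussians. Both $|X_i|$ and $|Y_i|$ are at most $\rho_i=(G_i^2+G_i'^2)^{1/2}$. Let
$$\xi=\frac1n\sum_{i=1}^n(2X_i^2,\,2X_iY_i,\,2Y_i^2).$$
When both images are nonzero,
$$R^+=\Xi(\theta,\xi):=\frac1\theta\arg\Big(\xi_1+\theta\xi_2+\mathrm i\,\theta\sqrt{\xi_1\xi_3-\xi_2^2}\Big).$$
The mean of $\xi$ is
$$\bar\xi=\Big(1,\ \frac{\cos\phi-1}\theta,\ \frac{2(1-\cos\phi)}{\theta^2}\Big)=(1,0,1)+O(\theta).$$
At $\bar\xi$, the square root equals $(\sin\phi)/\theta\ge c$ and the complex number equals $e^{\mathrm i\phi}$. Thus $\Xi(\theta,\bar\xi)=q(\theta)$. The function $\Xi$ extends smoothly to $\theta=0$, with $\Xi(0,\xi)=\sqrt{\xi_1\xi_3-\xi_2^2}/\xi_1$. By compactness, there is an absolute $c_0>0$ such that, for $|\xi-\bar\xi|\le c_0$, it takes values in $K$ and has bounded derivatives up to order three.

Let $E$ be the event that $|\xi-\bar\xi|\le c_0$ and no flip occurs. The summands of $\xi$ are uniformly sub-exponential, so $P(E^c)\le Ce^{-cn}$. Since $\theta_{k+1}/\theta\le R^++R^-$, inequality (7) and Cauchy–Schwarz show that $E^c$ contributes $O(\|f\|e^{-cn})$.

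On $E$, expand $f\circ\Xi$ to second order in $\xi-\bar\xi$. The remainder is controlled by $\mathbb E_k|\xi-\bar\xi|^3=O(n^{-3/2})$. By Cauchy–Schwarz, integrating the Taylor polynomial over the whole space instead of $E$ costs $O(\|f\|e^{-cn})$. We obtain
$$\mathbb E_kf(\theta_{k+1}/\theta)=f(q(\theta))+\frac1{2n}\operatorname{tr}\Big(\Sigma_\theta\,\nabla_\xi^2(f\circ\Xi)(\theta,\bar\xi)\Big)+O(\|f\|n^{-3/2}), \tag{8}$$
where $\Sigma_\theta$ is the covariance matrix of one summand.

When the two pre-activations of neuron $i$ have the same sign, $Y_i=G'_i1_{\{G_i>0\}}+O(\theta\rho_i)$. They have opposite signs with probability $\theta/\pi$, independently of $\rho_i$. Hence
$$\Sigma_\theta=\begin{pmatrix}5&0&1\\0&2&0\\1&0&5\end{pmatrix}+O(\theta).$$
We may therefore evaluate the trace in (8) at $\theta=0$, with error $O(\|f\|\theta)$. For $\xi=(1,0,1)+\alpha$,
$$\Xi(0,\xi)=1+\frac{\alpha_3-\alpha_1}2+\frac{3\alpha_1^2}8-\frac{\alpha_3^2}8-\frac{\alpha_1\alpha_3}4-\frac{\alpha_2^2}2+O(|\alpha|^3).$$
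Under the covariance $\Sigma_0$, the linear part has variance $2$, and the quadratic part has mean $\frac{15}8-\frac58-\frac14-1=0$. So the trace at $\theta=0$ equals $2f''(1)$. ∎

### 4.2 Summing over all layers

We apply Lemma 4.1 twice. The first application shows that its errors are summable.

**Lemma 4.2.** *For every initial angle,*
$$\mathbb E\,\theta_k^{1/2}\le Ce^{-ck/n},\qquad\sum_k\mathbb E\,\theta_k^{3/2}\le C,\qquad\sum_k\mathbb E\,\theta_k^{1/2}\le C\sqrt n .$$

*Proof.* Take $f(v)=\sqrt v$, for which $f''(1)=-1/4$, and put $v_k=\mathbb E\,\theta_k^{1/2}$. For large $n$, Lemma 4.1 and (6) give
$$v_{k+1}\le(1-c/n)v_k-c\,\mathbb E\,\theta_k^{3/2}.$$
The first claim follows by iteration, and the second by summation. Jensen's inequality gives $v_{k+1}\le v_k-cv_k^3$, hence $v_k\le C(k+1)^{-1/2}$. For the third claim, use this bound when $k\le n$, and use $v_k\le(1-c/n)^{k-n}v_n$ when $k>n$. ∎

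For the second application we choose a function whose expected decrease matches the disagreement. Let $\psi(y)=(1-e^{-y/\pi})/y^2$, and define $h$ by
$$h(0)=0,\qquad h'(y)=\int_0^\infty e^{-v/(3\pi)}\psi(y+v)\,dv .$$
Integration by parts shows that
$$y^2h''(y)-\frac{y^2h'(y)}{3\pi}=-(1-e^{-y/\pi}). \tag{9}$$
Since $|\psi^{(j)}(y)|\le Cy^{-2-j}\min\{\sqrt y,1\}$ for $0\le j\le2$,
$$h(y)\le C\sqrt y,\qquad y^j|h^{(j)}(y)|\le C\min\{\sqrt y,1/y\}\quad(j=1,2,3). \tag{10}$$
The function $h$ is increasing. By Fubini's theorem, integration by parts and Frullani's formula, its limit at infinity is
$$\kappa=\int_0^\infty\frac{(1-e^{-3v})(1-e^{-v})}{v^2}\,dv=\int_0^\infty\frac{3e^{-3v}+e^{-v}-4e^{-4v}}v\,dv=\log\frac{256}{27}\approx2.249 .$$

**Lemma 4.3.** *Uniformly in the initial angle,*
$$\sum_{k\ge0}\mathbb E\,g_n(\theta_k)=n\,h(n\theta_0)+O(\sqrt n).$$

*Proof.* Suppose $\theta_k=\theta>0$, and put $y=n\theta$ and $f(v)=h(yv)$. By (10), $\|f\|\le C\sqrt y$. By (6), (10) and Taylor's theorem,
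$$n\big[h(yq(\theta))-h(y)\big]=-\frac{y^2h'(y)}{3\pi}+O(n\theta^2/y)=-\frac{y^2h'(y)}{3\pi}+O(\theta).$$
Also $f''(1)=y^2h''(y)$. The inequality $0\le e^{-v}-(1-v/n)^n\le v^2e^{-v}/n$, valid for $0\le v\le n$, gives $g_n(\theta)=1-e^{-y/\pi}+O(\theta)$. Lemma 4.1 and (9) now yield
$$n\,\mathbb E_k\big[h(n\theta_k)-h(n\theta_{k+1})\big]=g_n(\theta_k)+O\big(\sqrt n\,\theta_k^{3/2}+\theta_k^{1/2}\big).$$
This also holds when $\theta_k=0$. Take expectations and sum over $k$. By Lemma 4.2 and (10), the errors total $O(\sqrt n)$ and $\mathbb E\,h(n\theta_k)\to0$. ∎

Thus two inputs at a fixed positive angle fall into different cells at about $2.249\,n$ layers on average, over the whole infinite network.

### 4.3 Upper and lower bounds on the loss

**Theorem 4.4.** *Let $H=\iint h(n\angle(x,y))\,d\mu(x)\,d\mu(y)$, so that $0\le H\le\kappa$. With Gaussian weights, the majority rule satisfies*
$$\Big(\frac H2-\frac C{\sqrt n}\Big)\frac n{2^n}\le\mathcal L\le\Big(2H+\frac C{\sqrt n}\Big)\frac n{2^n}.$$
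*In particular, $\mathcal L=\Theta(n2^{-n})$ for every fixed $\mu$ not supported on a single ray. For two equally weighted points at a fixed positive angle,*
$$\mathcal L\sim\log(256/27)\,n2^{-n}.$$

*Proof.* Put $\Delta_k=m_k-m_{k+1}$ and $Q=\sum_k\mathbb E[m_k\Delta_k]$. By (5) and Lemma 4.3,
$$\sum_k\mathbb E[m_k^2\delta_k]=nH+O(\sqrt n).$$
By (1) and Lemma 2.1, $2^nQ$ lies between one half and twice this sum. It remains to compare $Q$ with $\mathcal L$.

Since $1-m_\infty\le1-m_\infty^2\le2\sum_km_k\Delta_k$, we have $\mathcal L\le2Q\le Cn2^{-n}$ for all data. Applying this to the layers after $j+1$, with data $\mu_{j+1}/m_{j+1}$, gives $\mathbb E_{j+1}[m_{j+1}-m_\infty]\le Cn2^{-n}$. Hence
$$0\le\mathcal L-Q=\sum_k\mathbb E[(1-m_k)\Delta_k]=\sum_j\mathbb E[\Delta_j(m_{j+1}-m_\infty)]\le Cn^24^{-n}.$$
This proves both bounds.

For fixed $\mu$, monotone convergence gives $H\to\kappa\,(\mu\otimes\mu)\{\angle(x,y)>0\}$ as $n\to\infty$. The limit is positive unless $\mu$ is supported on one ray. For two equally weighted points it is $\kappa/2$. In that case $\Lambda_k=2\delta_k$ at every layer, so the upper bound is attained asymptotically. ∎

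## 5 Sign-flipping with a lower threshold

The factor $n$ in Theorem 4.4 counts the layers needed for the data to gather in one cell. Long before then, the data occupies only a small share of the $2^n$ cells. The opposite of an occupied cell is then nearly empty, so a flip costs almost nothing. A lower threshold takes advantage of this, using the same forward pass over the data.

**Theorem 5.1.** *With Gaussian weights and threshold $\tau=1.9^{-n}$, every data distribution satisfies*
$$\mathcal L\le(1+Ce^{-cn})\,2^{-n}.$$
*Conversely, if $\mu$ is invariant under $x\mapsto-x$, then every method of choosing the signs $s_k$ has $\mathcal L\ge2^{-n}$.*

*Proof.* By (1), the first layer contributes at most $2^{-n}$. We show that $\sum_{k\ge1}\mathbb E[m_k\Lambda_k]\le Ce^{-cn}$.

Fix $k\ge1$. Let $\mathcal B$ be the set of sign vectors within Hamming distance $n/3$ of $\operatorname{sgn}(A_{k+1}\mathbf 1)$, and put $\zeta=\sum_{t\notin\mathcal B}p_t$. The entropy bound for Hamming balls gives $|\mathcal B|\le(3\cdot2^{-2/3})^n\le1.89^n$. For $t\notin\mathcal B$ we use $p_{t^*}\le p_t$. For $t\in\mathcal B$ we use $p_{t^*}\le\tau+p_{-t}$, noting that $-t\notin\mathcal B$. Thus
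$$\Lambda_k\le2\zeta+(1.89/1.9)^n.$$

Let $x$ be alive at depth $k-1$. Then $F_k(x)$ is a positive multiple of $G_+$ or $(-G)_+$, where $G$ is conditionally a standard Gaussian vector. The cosine of the angle between $G_+$ and $\mathbf 1$ is
$$\frac{n^{-1}\sum_i(G_i)_+}{\big(n^{-1}\sum_i(G_i)_+^2\big)^{1/2}},$$
which concentrates at $\pi^{-1/2}>0.56$. Except with probability $Ce^{-cn}$, it exceeds $0.55$ for both $G$ and $-G$. In that case the rows of $A_{k+1}$ separate $F_k(x)$ from $\mathbf 1$ independently, each with probability at most $\arccos(0.55)/\pi<1/3$. By Hoeffding's inequality, the cell of $F_k(x)$ lies outside $\mathcal B$ with probability at most $e^{-cn}$. Integrating over $x$ gives $\mathbb E[m_k\zeta]\le Ce^{-cn}$, and so $\mathbb E[m_k\Lambda_k]\le Ce^{-cn}$.

We use this bound for $k\le n^2$. For larger $k$, we combine (3), (5), Lemma 4.2 and $g_n(\theta)\le\sqrt{n\theta}$ to get
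$$\mathbb E[m_k\Lambda_k]\le Cn^{1/4}e^{-ck/n}.$$
Both ranges sum to $O(e^{-cn})$.

For the converse, symmetry of $\mu$ means that $A_1$ and $-A_1$ kill the same mass. Its expectation is $2^{-n}$. ∎

## 6 Implications for network design

### 6.1 Width and dataset size

Without flipping, keeping a given point alive through $k$ layers with fixed probability requires width $\log_2k+O(1)$ [1]. With flipping, the size of the dataset takes the place of the depth.

Consider $M$ equally weighted points and Gaussian weights. The probability that any of them ever dies is at most $M\mathcal L$. This is at most $(2\kappa+o(1))Mn2^{-n}$ for the majority rule, and at most $(1+o(1))M2^{-n}$ for the rule of Section 5. The latter therefore keeps the entire dataset alive at all depths, with probability tending to one, whenever $n-\log_2M\to\infty$.

No choice of layer signs lowers this threshold in the worst case. For $M$ orthogonal inputs, the cells at the first layer are independent and uniform. Both $A_1$ and $-A_1$ then kill some point with probability at least $1-2(1-2^{-n})^M$, which tends to one when $n-\log_2M\to-\infty$.

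### 6.2 Random biases

The model of [1] also permits symmetric random biases, in which case a flip negates both the weights and the biases. Our guarantees do not extend to that setting.

**Theorem 6.1.** *Let the layers be $x\mapsto(s_k(A_kx+b_k))_+$ on $\mathbb R^n$, with independent $N(0,\sigma^2)$ weights and $N(0,\beta^2)$ biases, where $0<\sigma^2\le2/n$ and $\beta>0$. For every $n\ge1$, $M\ge3$ and $\epsilon>0$, there is a dataset of $M$ points on which the majority rule eventually leaves at most two alive, with probability at least $1-\epsilon$.*

*Proof.* Fix a unit vector $e_0$, and define an auxiliary rule as follows. Set $s_k=-1$ exactly when all coordinates of $A_ke_{k-1}$ are negative, and put $e_k=(s_kA_ke_{k-1})_+$. Almost surely $e_k\ne0$ for all $k$. Let $\hat F_k$ be the network with these signs, biases included.

We first show that $\hat F$ almost surely kills any fixed input $x$. Put $x_k=\hat F_k(x)$ and $z=A_{k+1}x_k+b_{k+1}$. Average over the $2^n$ choices of row signs of $(A_{k+1},b_{k+1})$. The set of neurons active at $x_k$ runs through all subsets of $[n]$, and the rule changes the outcome for just one choice. For $0<a\le1$, this gives
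$$\mathbb E_k|x_{k+1}|^a\le2^{-n}\,\mathbb E_k\Big[\sum_{I\ne\emptyset}|z_I|^a+|z|^a\Big]\le\mathbb E[(\sigma\chi_N)^a]\,\big(|x_k|^a+(\beta/\sigma)^a\big).$$
Here $N$ is binomial$(n,1/2)$ with the value $0$ replaced by $n$, and $\chi_N$ is a chi variable with $N$ degrees of freedom. The standard digamma bound $\mathbb E\log\chi_j^2\le\log j-1/j$ and Jensen's inequality give
$$\mathbb E\log(\sigma^2\chi_N^2)\le\log(1+2^{1-n})-1/n<0 .$$
So $\mathbb E[(\sigma\chi_N)^a]<1$ for small $a$, and $\sup_k\mathbb E|x_k|^a<\infty$. By Fatou's lemma, $\liminf_k|x_k|<\infty$ almost surely.

If $z$ and $A_{k+1}e_k$ have different sign patterns, then the row signs that kill $x_k$ do not trigger a flip. The conditional probability that $x_{k+1}=0$ is therefore at least $2^{-n}g_n(\vartheta_k)$, where $\vartheta_k$ is the angle between $(x_k,\beta/\sigma)$ and $(e_k,0)$. This angle is bounded away from zero when $|x_k|$ is bounded. The conditional probabilities thus have infinite sum, and Lévy's conditional Borel–Cantelli lemma shows that $x$ dies.

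Say that $x$ *follows $e$ until $T$* if $A_k\hat F_{k-1}(x)+b_k$ and $A_ke_{k-1}$ have the same sign pattern for all $k\le T$. Such a point is alive at depth $T$. We have $\hat F_k(\lambda e_0)/\lambda\to e_k$ as $\lambda\to\infty$, and almost surely no coordinate of any $A_ke_{k-1}$ vanishes. So for fixed $T$, the point $\lambda e_0$ follows $e$ until $T$ with probability tending to one.

Starting from $T_0=0$, choose $\lambda_1,T_1,\ldots,\lambda_M,T_M$ in turn, with both sequences strictly increasing. By the preceding facts, we can arrange that with probability at least $1-\epsilon/M$, the point $\lambda_ie_0$ follows $e$ until $T_{i-1}$ and is dead by $T_i$. Take these $M$ points as the dataset, and suppose all $M$ events occur.

At a layer $k$ with $T_{i-1}<k\le T_i$ and $i\le M-2$, the points with index below $i$ are already dead. Those with index above $i$ follow $e$. There are at least two of them, so they form a strict majority of the living points. By induction on $k$, the majority rule agrees with the auxiliary rule up to depth $T_{M-2}$. By then the first $M-2$ points are dead. ∎

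The construction uses inputs of widely differing norms. It does not exclude a guarantee for normalized data with random biases.

## 7 Conclusions

With zero biases, sign-flipping keeps most of the data alive at every depth once the width exceeds an absolute constant. This holds for all independent weights with symmetric densities. For Gaussian weights the loss has order $n2^{-n}$, and a lower threshold makes infinitely many layers cost asymptotically no more, in the worst case, than the first.

Two quantitative questions remain open. We do not know whether the loss is exponentially small in $n$ uniformly over symmetric weights. Our bound for small widths is also crude: the worst-case loss at width one is exactly $1/2$, and we do not know whether any other width does worse. Finally, survival is only a necessary condition for training. Our proofs work because the living points become nearly collinear, so keeping them alive does not keep them well separated.
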